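# Change-of-support in spatial logistic regression without independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial logistic regressions on different pixel grids generally contradict one another when the pixel responses are assumed independent. We drop independence and ask how large the pixels can be if one point process is to satisfy the same marginal regression on every measurable pixel, while regression on a fixed raster remains consistent. For bounded covariates in a cube of side $L$ and dimension at least two, with the process allowed to depend on $L$, we give a necessary and sufficient condition for every link function. In the plane, the logistic link permits maximal pixel diameter $D_L$ if and only if $D_L=o(\sqrt L)$. Only the complementary log–log link does better, and the probit link permits no diameter at all. For fixed maximal diameter and bounded covariates, we construct an exponentially mixing planar cluster process whose presence probabilities are exactly logistic.

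## 1. Introduction

This paper concerns the point processes that can lie behind a pixel-based binary regression. In geology, archaeology and ecology, a map of point events is often reduced to presences and absences on a raster, which are then regressed on covariates. The raster is arbitrary, so one would like the same model to be correct on all rasters.

Baddeley et al. [3] proved that logistic regressions on two nested grids are incompatible, apart from simple cases, whereas complementary log–log regressions are compatible. They justified logistic regression as a fine-pixel approximation to a Poisson process. Related limits appear in [15, 9].

The incompatibility proof multiplies the absence probabilities of sub-pixels, and so rests on independence. However, the logistic estimating equation is unbiased whenever the *marginal* presence probabilities are correct, and real patterns are often clustered. It is natural to ask whether dependence can reconcile the grids.

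With unrestricted dependence it can. Multiply a Poisson intensity by a single exponential random variable, and the presence probabilities become logistic on every set. This is the familiar frailty interpretation of the link [1, 12]. But the multiplier is never averaged out, so one map cannot determine the intercept. Exactness on large pixels forces dependence over long distances, while consistent estimation limits it. Our question is: **how large can the pixels be before these two requirements conflict?**

The closest work treats different questions. A simple point process whose absence probabilities on *all* Borel sets depend only on their measure is mixed Poisson or mixed binomial [13]. Diggle and Milne [8] discussed the difficulty of combining negative binomial quadrat counts with orderliness and ergodicity. Goldstein et al. [11] study whether prescribed local distributions extend to a stationary lattice field, and Campbell et al. [4] derive a smoothly varying latent process from approximate exchangeability. We know of no earlier determination of the pixel sizes on which a given link can hold.

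## 2. Summary of findings

### 2.1. Pixel size

Take a study region of side $L$, and require the regression to hold on all measurable pixels of diameter at most $D_L$. Call $(D_L)$ *attainable* if, for all bounded covariates, this can be arranged with a regression score that obeys the law of large numbers. Definition 2 makes this precise.

We determine the attainable sequences for every link. The link must come from a frailty distribution, and the answer then depends on the narrowest bottleneck in that distribution. Table 1 gives examples.

TABLE 1. *Attainable diameters in the plane. Here $t$ is the pixel area times the exponential of the linear predictor.*

| link | absence probability | attainable if and only if |
|---|---|---|
| complementary log–log | $e^{-t}$ | always |
| logistic | $1/(1+t)$ | $D_L=o(L^{1/2})$ |
| Example 2 | $(1+t^2)/(1+t)^3$ | $D_L=o(L^{1/4})$ |
| Example 3 | $(e^{-t}+e^{-2t})/2$ | $D_L=o(\sqrt{\log L})$ |
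| probit | $1-\Phi(\log t)$ | never |

### 2.2. A logistic point process

The processes that reach these limits are artificial. For the logistic link in the plane, with bounded covariates and any fixed maximal diameter, we also give a natural one: a Poisson cluster process whose clusters are closed random walks. Its dependence decays exponentially with distance.

### 2.3. Plan of paper

Section 3 fixes notation and Section 4 identifies the possible links. Section 5 states the main theorem, which Section 6 applies to examples. The cluster process is described in Section 7, and Section 8 discusses limitations. The longer proofs are in Appendix A.

## 3. Definitions

Throughout, $d\ge2$, point processes are simple, and $N(S)$ is the number of points in $S$. As in [3], a pixel may be any measurable set. A *link* is an increasing homeomorphism $g:(0,1)\to\mathbb R$. Put
$$\psi(t)=1-g^{-1}(\log t),\qquad \psi(0)=1.$$
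Covariates enter through a bounded measurable function $\lambda:\mathbb R^d\to(0,\infty)$, typically $\lambda(u)=\exp(\beta^{\mathrm T}Z(u))$. Write $\Lambda(S)=\int_S\lambda(u)\,\mathrm du$ and $\lambda^*=\sup\lambda$.

**Definition 1.** *A point process on $W\subseteq\mathbb R^d$ **obeys the model up to diameter $D$** if*
$$\mathbb P\{N(S)=0\}=\psi(\Lambda(S))\tag{1}$$
*for every Borel set $S\subseteq W$ of diameter at most $D$.*

If $Z$ takes the constant value $z$ on $S$, then (1) says that the presence probability $p$ satisfies $g(p)=\log|S|+\beta^{\mathrm T}z$. The coefficients are therefore the same on all grids.

Let $W_L=[0,L]^d$ for $L=1,2,\dots$. The *raster of side $r$* consists of the $J=\lfloor L/r\rfloor^d$ cubes of the lattice $r\mathbb Z^d$ inside $W_L$. For these cubes put $Y_S=\mathbb I\{N(S)>0\}$ and $p_S=\mathbb EY_S$.

**Definition 2.** *A sequence with $1\le D_L\le L$ is **attainable** for $g$ if, for every bounded $\lambda$, there are point processes $X_L$ on $W_L$ that obey the model up to diameter $D_L$ and satisfy*
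$$\sup_{|w_S|\le1}\ \mathbb E\Big|\frac1J\sum_S w_S(Y_S-p_S)\Big|\to0\qquad(L\to\infty)\tag{2}$$
*on the raster of side $r$, for each $r\le d^{-1/2}$. The weights $w_S$ are nonrandom.*

Condition (2) gives consistency of the usual estimator.

**Lemma 1.** *Let $Z$ be bounded and equal to $z_S$ on each raster cube $S$, and let (1) hold on these cubes with $\lambda=\exp(\beta^{\mathrm T}Z)$. Suppose that $g^{-1}$ has a positive continuous derivative, and that the least eigenvalue of $J^{-1}\sum z_Sz_S^{\mathrm T}$ stays bounded away from zero. Define*
$$U(b)=\frac1J\sum_S z_S\big(Y_S-g^{-1}(\log r^d+b^{\mathrm T}z_S)\big).$$
*There is $c>0$ such that, whenever $\|U(\beta)\|<c$, the function $U$ has a unique zero $\hat\beta$, and $\|\hat\beta-\beta\|\le\|U(\beta)\|/c$. In particular, (2) implies that $\hat\beta$ is consistent.*

*Proof.* $U$ is the gradient of a strictly concave function. On the unit ball about $\beta$, the eigenvalues of its Hessian are at most some fixed $-c<0$. Thus $(b-\beta)^{\mathrm T}U(b)\le\varepsilon\|U(\beta)\|-c\varepsilon^2$ when $\|b-\beta\|=\varepsilon\le1$. This is negative for $\varepsilon>\|U(\beta)\|/c$, which locates the maximum. ∎

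For the logistic link, $\hat\beta$ is the ordinary logistic regression estimate.

## 4. Effect of the link function

Call $g$ a *frailty link* if
$$\psi(t)=\int e^{-t\theta}\,\nu(\mathrm d\theta)\tag{3}$$
for a probability measure $\nu$ on $(0,\infty)$. In that case the mixed Poisson process with intensity $\Theta\lambda(u)$, where $\Theta\sim\nu$, satisfies (1) on all bounded Borel sets. The converse for Borel sets is essentially the characterisation in [13]. In fact convex pixels suffice.

**Lemma 2.** *Fix a ball in $\mathbb R^d$, $d\ge2$. Suppose that for every constant $\lambda>0$ some point process satisfies (1) on all convex Borel subsets of the ball. Then $g$ is a frailty link.*

The proof is in Appendix A.1. Only frailty links can therefore have attainable sequences. The logistic link has exponential $\nu$. The complementary log–log link, up to an additive constant, corresponds to degenerate $\nu$. For the probit link $\psi'(0+)=0$, so the decreasing function $\psi$ is not convex and (3) fails.

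## 5. Effect of pixel size

For $0<\delta<1/2$ consider the compact interval of central quantiles
$$I_\delta=[q,q']=\{\theta:\ \nu((0,\theta])\ge\delta,\ \nu([\theta,\infty))\ge\delta\},$$
which has mass at least $1-2\delta$. Define the *bottleneck function*
$$B_\delta(t)=\min_{\theta_*\in I_\delta}\int\exp\big(-t(\sqrt\theta-\sqrt{\theta_*})^2\big)\,\nu(\mathrm d\theta).\tag{4}$$
Roughly, this is the least mass that $\nu$ places within $t^{-1/2}$ of a central value. It is at most 1, is nondecreasing in $\delta$, and satisfies
$$(1-2\delta)e^{-tq'}\le B_\delta(t)\le\frac{\sqrt{\pi/t}}{\sqrt{q'}-\sqrt q}.\tag{5}$$
For the lower bound, restrict the integral to $I_\delta$. For the upper bound, average over $\sqrt{\theta_*}\in[\sqrt q,\sqrt{q'}]$. If $\nu$ is nondegenerate, then $q<q'$ for small $\delta$.

**Theorem 3.** *Let $g$ be a frailty link with nondegenerate $\nu$, and let $1\le D_L\le L$. Then $(D_L)$ is attainable if and only if*
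$$\frac L{D_L}\,B_\delta(CD_L^d)\to\infty\qquad\text{for all }0<\delta<\tfrac12\text{ and }C>0.\tag{6}$$

Necessity is proved in Appendix A.2, and sufficiency in Appendices A.3 and A.4. No moments or smoothness of $\nu$ are assumed.

When (6) fails, estimation itself fails. The proof finds a constant $\lambda$ and sub-cubes of side comparable to $L$ in which, along a subsequence, the occupied fraction does not converge to its mean, whichever processes obeying the model are used. A regression on an intercept and the indicator of that sub-cube fits this fraction exactly, and so is inconsistent.

The idea behind (6) is as follows. On sets of diameter $D$ the process is mixed Poisson, so counts there reveal a local frailty with error of order $D^{-d/2}$. For spatial averages to converge, the local frailty must cross each central value many times. The model limits the chance of crossing the narrowest point, between neighbouring blocks, to about $B_\delta(D^d)$. A row offers only about $L/D$ opportunities. The harder half of the proof shows that these rare crossings can be organised into complete journeys through the frailty distribution.

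**Corollary 4.**

*(a) For the complementary log–log link, up to an additive constant, every sequence is attainable.*

*(b) For any other link, every attainable sequence satisfies $D_L=o(L^{2/(d+2)})$.*

*(c) A bounded sequence is attainable if and only if $g$ is a frailty link.*

*Proof.* For (a), use a Poisson process. The rest follows from Lemma 2, Theorem 3 and (5). ∎

## 6. Theoretical examples

**Example 1.** *For the logistic link, $\nu$ has a positive continuous density, so $B_\delta(t)$ is of order $t^{-1/2}$ as $t\to\infty$. Thus $(D_L)$ is attainable exactly when $D_L=o(L^{2/(d+2)})$, and the bound in Corollary 4(b) is reached. In the plane, with constant $\lambda$, this says that the number $(L/D_L)^2$ of coarsest pixels must grow faster than the square root of the expected number of points.*

**Example 2.** *Let $\nu$ have a continuous density on $(0,\infty)$ that vanishes only at $\theta_0$, near which it is comparable to $|\theta-\theta_0|^\kappa$ with $\kappa>0$. For small $\delta$, the function $B_\delta(t)$ is of order $t^{-(1+\kappa)/2}$. The condition becomes*
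$$D_L=o\big(L^{2/(2+d+d\kappa)}\big).$$
*Every exponent between $0$ and $2/(d+2)$ therefore occurs. Table 1 uses the density $(\theta-1)^2e^{-\theta}$.*

**Example 3.** *Suppose the support of $\nu$ is disconnected, as when the frailty takes two values. For small $\delta$, choosing $\theta_*$ inside a gap gives $B_\delta(t)\le e^{-ct}$ for some $c>0$. Together with (5), this shows that $(D_L)$ is attainable exactly when $D_L^d=o(\log L)$.*

## 7. A cluster process for logistic regression

We now take $d=2$ and fix $D$. The construction needs a killed random walk whose Green function is flat on a disc.

**Lemma 5.** *For any $\lambda^*,D>0$ there is a radial function $P:\mathbb R^2\to[0,\lambda^*]$, vanishing for $\|x\|>D$, such that $\sigma=\int P<1$ and*
$$G(x):=\sum_{n\ge1}P^{*n}(x)=\lambda^*\qquad\text{for all }\|x\|\le D.$$

Take a Poisson process of loops $(x_1,\dots,x_n)$, $n\ge1$, with intensity measure
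$$\frac1nP(x_1-x_2)P(x_2-x_3)\cdots P(x_n-x_1)\,\mathrm dx_1\cdots\mathrm dx_n.\tag{7}$$
Retain each vertex $x$ independently with probability $\lambda(x)/\lambda^*$, and let $X$ be the set of retained vertices.

**Theorem 6.** *For every $D>0$ and every bounded $\lambda$ on $\mathbb R^2$, the process $X$ obeys the logistic model up to diameter $D$. If $A$ and $A'$ are bounded Borel sets at distance $R$, the joint law of $X\cap A$ and $X\cap A'$ is within $c|A|e^{-c'R}$ of the product law in total variation. Here $c,c'>0$ depend only on $\lambda^*$ and $D$. For constant $\lambda$, the process is stationary and isotropic.*

Both results are proved in Appendix A.5. On a raster of side $r\le D/\sqrt2$ the covariances are summable, so under the assumptions of Lemma 1 ordinary logistic regression has error $O_p(J^{-1/2})$.

Loop measures such as (7) are a known representation of permanental processes [2, 14]. The new ingredient is the choice of $P$, which comes from a variational problem analogous to covariance selection [7].

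## 8. Conclusions and recommendations

Read as a marginal model, logistic regression with a log-area offset can hold exactly on all grids of bounded pixel diameter, for any bounded covariates, and still be estimated consistently. The price is spatial dependence, so standard errors calculated under independence should not be relied upon. If the model must hold on arbitrary pixels comparable in size to the study region, only the complementary log–log link remains. This supports the recommendation of [3] without assuming independence.

Two limitations should be noted. The processes that prove sufficiency in Theorem 3 depend on $L$ and, before thinning, are periodic in all directions but one. The necessity proof uses irregular pixels, and we have not determined the threshold when (1) is imposed on squares alone.

## Appendix A: Proofs

### A.1. Frailty links

*Proof of Lemma 2.* Write $T_h\psi(t)=\psi(t+h)$. Since $d\ge2$, for each $k$ there is $c_k>0$ such that the ball has $k$ disjoint congruent caps, each occupying any prescribed fraction up to $c_k$ of its volume. Given $0<h\le c_kt$, choose $\lambda$ so that the ball has $\Lambda$-mass $t+kh$, and take caps of mass $h$.

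Removing any of the caps leaves a convex set. By inclusion–exclusion, the probability that every cap is occupied and the rest of the ball is empty equals $(1-T_h)^k\psi(t)$. This quantity is therefore nonnegative. The identity
$$(1-T_{nh})^k=(1+T_h+\dots+T_h^{n-1})^k(1-T_h)^k$$
extends the inequality to all $h>0$.

By Bernstein's theorem [16, Chapter IV], a continuous function on $[0,\infty)$ with $(1-T_h)^k\psi\ge0$ for all $k\ge0$ and $h>0$ is the Laplace transform of a finite measure on $[0,\infty)$. Since $\psi(0)=1$ and $\psi(\infty)=0$, it is a probability measure with no atom at zero. ∎

### A.2. Necessity in Theorem 3

Write $D=D_L$. If (6) fails, there are $\delta,C,C'$ such that
$$b:=B_\delta(CD^d)\le C'D/L\tag{8}$$
along a subsequence, to which we restrict attention. Decreasing $\delta$, we may assume $q<q'$. By (5), first $D\to\infty$ and then $b\to0$. Let $\theta_*$ attain the minimum defining $b$.

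Fix $r=d^{-1/2}$ and the constant $\lambda=C(2\sqrt{d+3})^d$. Let $X_L$ be any process obeying the model up to diameter $D$. Let $s$ be the largest multiple of $r$ not exceeding $D/\sqrt{d+3}$, and group the raster into cubic *blocks* of side $s$. For large $L$ we have $\mu:=\lambda s^d\ge CD^d$.

Two blocks sharing a face have a union of diameter at most $D$. The law of a simple point process is determined by its absence probabilities on Borel sets [6, Section 9.2]. Hence probabilities involving two such blocks can be calculated in the mixed Poisson model, with frailty $\Theta$.

If $N$ is Poisson with mean $y$, then $\mathbb P\{N\ge x\}$ for $x\ge y$, and $\mathbb P\{N\le x\}$ for $x\le y$, are at most $\exp(-(\sqrt x-\sqrt y)^2)$. This follows from Markov's inequality for $z^N$ with $z=\sqrt{x/y}$, using $\log z\ge1-1/z$.

Let $E_i$ be the event that block $i$ has at most $\mu\theta_*$ points. In the mixed Poisson model,
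$$\mathbb P(E_i\,\triangle\,\{\Theta\le\theta_*\})\le b.\tag{9}$$
Consequently $\mathbb P(E_i\triangle E_{i'})\le2b$ for blocks sharing a face.

Let $V_i\in[-1,1]$ be the fraction of empty raster cubes in block $i$, minus its mean. Put $f(\theta)=\exp(-\lambda r^d\theta)$, let $\xi$ be the quantile function of $\nu$, and define
$$\chi(t)=\int_0^t\big(f(\xi(v))-\mathbb Ef(\Theta)\big)\,\mathrm dv.$$
This function is concave and vanishes at 0 and 1. It is not identically zero, because $\nu$ is nondegenerate. It therefore has a positive minimum $c_0$ on $[\delta,1-\delta/2]$.

Since $\nu(\{\theta_*\})\le b$, the number $t_*=\nu((0,\theta_*])$ lies in that interval for large $L$. Now $\mathbb E[V_i;\Theta\le\theta_*]=\chi(t_*)$, so (9) gives $\mathbb E[V_i;E_i]\ge c_0-b$.

Consider a cube of $k^d$ blocks containing block 1, where
$$k=\min\{\lfloor L/(2s)\rfloor,\ \lfloor c_0/(6db)\rfloor\}.$$
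Each of its blocks is at most $dk$ steps from block 1, so $\mathbb P(E_i\triangle E_1)\le2dkb$. For large $L$, the average $\bar V$ over these blocks satisfies
$$\mathbb E|\bar V|\ge\mathbb E[\bar V;E_1]\ge c_0-b-2dkb\ge c_0/2.$$
By (8), $ks/L$ is bounded away from zero. Taking $w_S$ to be the indicator of this cube contradicts (2). ∎

### A.3. Paths between frailty levels

Using flows to move at the speed permitted by a bottleneck is an idea from the lifting of Markov chains [5]. Here we use it to control the laws of neighbouring counts.

Fix $0<\varepsilon<1/4$, put $\delta=\varepsilon/2$, and write $I=I_\delta=[q,q']$. Divide $I$ into finitely many intervals of length at most $\varepsilon$, and call those of positive mass *bins*. Let $\nu_k$ be $\nu$ conditioned on bin $k$. For $\rho>0$, let $\pi_\theta$ be the Poisson law with mean $\rho\theta$, and define
$$\alpha_k=\int\pi_\theta\,\nu_k(\mathrm d\theta),\qquad Q(n,n')=\int\pi_\theta(n)\pi_\theta(n')\,\nu(\mathrm d\theta).$$

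**Lemma 7.** *There are $C_1\ge1$ and $C_2>0$, independent of $\rho$, with the following property. Put $\Gamma=C_1/B_\delta(C_2\rho)$. For any bins $k,l$ there is a random finite path $(\gamma_0,\dots,\gamma_\ell)$ in the nonnegative integers with $\gamma_0\sim\alpha_k$ and $\gamma_\ell\sim\alpha_l$, whose expected number of steps from $n$ to $n'$ is at most $\Gamma Q(n,n')$. In particular $\mathbb E\ell\le\Gamma$.*

*Proof.* We first show that every set $F$ of nonnegative integers satisfies
$$\alpha_k(F)-\alpha_l(F)\le\Gamma\,Q(F\times F^c).\tag{10}$$
The function $h(\theta)=\pi_\theta(F)$ is continuous, and $Q(F\times F^c)=\int h(1-h)\,\mathrm d\nu$. Let $a$ be the smallest bin mass. If $h<1/2$ throughout $I$, then $\alpha_k(F)\le(2/a)Q(F\times F^c)$. If $h>1/2$ throughout $I$, the same bound holds for $\alpha_l(F^c)$. Either quantity bounds the left side of (10).

Otherwise $h(\theta_*)=1/2$ for some $\theta_*\in I$. By Cauchy–Schwarz,
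$$\tfrac14\le h(\theta)\sum_n\frac{\pi_{\theta_*}(n)^2}{\pi_\theta(n)}=h(\theta)\exp\big(\rho(\theta-\theta_*)^2/\theta\big),$$
and likewise for $1-h$. For $\theta\ge q/4$ we have $(\theta-\theta_*)^2/\theta\le c_1(\sqrt\theta-\sqrt{\theta_*})^2$, where $c_1=(1+2\sqrt{q'/q})^2$. Hence
$$8\,Q(F\times F^c)\ge\zeta:=\int_{\theta\ge q/4}e^{-c_1\rho(\sqrt\theta-\sqrt{\theta_*})^2}\,\nu(\mathrm d\theta)\ge\tfrac12e^{-c_1\rho q'}.$$

Take $C_2=4c_1q'/q$ and consider the integral in (4) at $\theta_*$, with $t=C_2\rho$. The range $\theta\ge q/4$ contributes at most $\zeta$. The range $\theta<q/4$ contributes at most $e^{-C_2\rho q/4}\le2\zeta$. Thus $B_\delta(C_2\rho)\le24\,Q(F\times F^c)$, and (10) holds in all cases with $C_1=24+2/a$.

Gale's theorem [10] states that, in a finite network, prescribed net outflows summing to zero are realised by a flow within the capacities if no set has net outflow exceeding the capacity leaving it. Apply it with outflows $\alpha_k-\alpha_l$ and capacities $\Gamma Q$, after merging all integers above $R$ into one vertex. Let $R\to\infty$ along a diagonal subsequence. Since $Q$ is summable, we obtain $0\le\varphi\le\Gamma Q$ with
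$$v(n):=\alpha_k(n)+\sum_{n'}\varphi(n',n)=\alpha_l(n)+\sum_{n'}\varphi(n,n').$$

Start a walk with law $\alpha_k$. At $n$, it stops with probability $\alpha_l(n)/v(n)$ and moves to $n'$ with probability $\varphi(n,n')/v(n)$. The expected number $v_t(n)$ of visits up to time $t$ satisfies
$$v_{t+1}(n)=\alpha_k(n)+\sum_{n'}v_t(n')\,\varphi(n',n)/v(n'),$$
so $v_t\le v$ by induction. The expected step counts are therefore at most $\varphi$, and the walk stops almost surely. Its final law is at most $\alpha_l$ pointwise, and hence equals $\alpha_l$. ∎

### A.4. Sufficiency in Theorem 3

Assume (6) and fix $\lambda$ and $\varepsilon$. Use the notation of Appendix A.3 with
$$s=2D_L,\quad\rho=\lambda^*s^d,\quad m=\lceil L/s\rceil+1,\quad K=\lceil\varepsilon^{-2}\rceil,\quad T=\lceil m/K\rceil.$$
By (6), $\Gamma/T\to0$, and so $T\to\infty$.

**Step 1: reduction to a sequence of counts.** Given counts $M=(M_1,\dots,M_m)$, place $M_i$ independent uniform points in the cube $[(i-1)s,is)\times[0,s)^{d-1}$. Repeat them with period $s$ in the last $d-1$ coordinates, to fill *slab* $i$. Restrict to $W_L$, and retain each point $u$ independently with probability $\lambda(u)/\lambda^*$. Call the result $X[M]$.

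Suppose every pair $(M_i,M_{i+1})$ has law $Q$. Then two consecutive cubes carry a mixed Poisson process with intensity $\Theta\lambda^*$. A set of diameter at most $D_L$ lies in two consecutive slabs, and reduction of its last $d-1$ coordinates modulo $s$ is injective and preserves volume. Hence $X[M]$ obeys the model up to diameter $D_L$.

**Step 2: an approximate sequence.** Let $\nu_I$ be $\nu$ conditioned on $I$. Draw bins $k_0,\dots,k_K$ independently according to their $\nu_I$-masses, and draw $\theta_0\sim\nu_{k_0}$. For $j=1,\dots,K$ in turn:

1. Draw $\gamma^j_0\sim\pi_{\theta_{j-1}}$.
2. Continue it as the path of Lemma 7 for the bins $k_{j-1},k_j$, conditioned on that starting point. Call its length $\ell_j$.
3. Draw $\theta_j$ from the posterior given the endpoint, with prior $\nu_{k_j}$ and likelihood $\pi_\theta$.

By induction, given the bins, $\theta_j\sim\nu_{k_j}$ and each path has the law in Lemma 7. The endpoint of $\gamma^j$ has conditional law $\pi_{\theta_j}$ given $\theta_j$. Unconditionally, $\theta_j\sim\nu_I$.

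Independently choose $\tau_1$ uniformly from $\{1,\dots,T\}$, and put $\tau_j=\tau_1+(j-1)T$ for $j\le K$. Index $i$ belongs to *epoch* $e(i)=\#\{j:\tau_j\le i\}$. Each epoch contains at most $T$ indices. Given all of this, draw $H_i\sim\pi_{\theta_{e(i)}}$ independently. Finally put
$$M_i^*=\begin{cases}\gamma^j_{i-\tau_j}&\text{if }j=e(i)\ge1\text{ and }i-\tau_j\le\ell_j,\\ H_i&\text{otherwise.}\end{cases}$$

Let $E$ be the event that every $\ell_j\le T-2$. Then $\mathbb P(E^c)\le K\Gamma/(T-1)\to0$. Let $Q_I$ be defined like $Q$ with $\nu_I$ in place of $\nu$, so that $Q_I\le Q/(1-\varepsilon)$. On $E$, the equality $(M_i^*,M_{i+1}^*)=(n,n')$ can arise in three ways.

- Both terms are $H$-values from one epoch. This has probability at most $Q_I(n,n')$.
- The pair enters or leaves a path. For each of the $2K$ junctions, the uniform phase puts it at $i$ with probability at most $1/T$. Each contributes at most $Q_I(n,n')/T$.
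- The pair is a step of a path. Each of the $K$ paths contributes at most $\Gamma Q(n,n')/T$.

Thus, for large $L$ and all $i,n,n'$,
$$\mathbb P\big(\{(M_i^*,M_{i+1}^*)=(n,n')\}\cap E\big)\le\Big(\frac{1+2K/T}{1-\varepsilon}+\frac{K\Gamma}T\Big)Q(n,n')\le\frac{Q(n,n')}{1-2\varepsilon}.\tag{11}$$

**Step 3: exact correction.** The measure $\omega=(1-2\varepsilon)\mathbb P(\{M^*\in\cdot\}\cap E)$ has mass $1-\eta$, with $2\varepsilon\le\eta\le3\varepsilon$ for large $L$. By (11), its consecutive pair marginals $\omega_i$ are at most $Q$. So $R_i=(Q-\omega_i)/\eta$ are probability measures.

Since $Q$ is symmetric, the second marginal of $R_i$ equals the first marginal of $R_{i+1}$. There is therefore a Markov chain with these pair laws; call its law $\omega'$. Let $M$ have law $\omega+\eta\omega'$. Every consecutive pair of $M$ has law exactly $Q$, so $X[M]$ obeys the model. Moreover, $M$ can be coupled to equal $M^*$ with probability at least $1-3\varepsilon$.

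**Step 4: the law of large numbers.** The average in (2) is an average over raster rows parallel to the first axis. It suffices to bound
$$\mathbb E\Big|\frac1{n}\sum_{S\text{ in one row}}w_S(Y_S-p_S)\Big|,\qquad n=\lfloor L/r\rfloor\ge\frac L{2r}.$$

Replacing $X[M]$ by $X[M^*]$ costs at most $3\varepsilon$. The sequences $M^*$ and $H$ differ in at most $K(\Gamma+1)$ slabs on average, and a slab meets at most $2s/r$ cubes of the row. Replacing $X[M^*]$ by $X[H]$ therefore costs at most $4sK(\Gamma+1)/L=o(1)$.

Given $\tau_1$ and the $\theta_j$, the process $X[H]$ is Poisson within the row, because $r<s$. Replacing each $Y_S$ by its conditional mean costs at most $n^{-1/2}$. Discarding the cubes that straddle two epochs costs at most $K/n$.

For a cube in epoch $j$, the conditional mean is $1-\exp(-\theta_j\Lambda(S))$. Replacing $\theta_j$ by the left endpoint of bin $k_j$ costs at most $\lambda^*\varepsilon$. Given $\tau_1$, the resulting variable has mean within $(1+\lambda^*)\varepsilon$ of $p_S$.

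Given $\tau_1$, the epochs now make independent contributions, since the bins are independent. For large $L$, each epoch holds a fraction at most $3/K$ of the row. The conditional variance of the row average is thus at most $3/K\le3\varepsilon^2$.

Altogether the expectation is at most $(6+2\lambda^*)\varepsilon+o(1)$, uniformly in the row, the weights and $r\le d^{-1/2}$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $L$ gives (2). For the finitely many initial values of $L$, use the mixed Poisson process. ∎

### A.5. The cluster process

*Proof of Lemma 5.* Let $\mathbb D$ be the closed disc of radius $D$ about the origin. Let $\mathcal P$ be the set of nonnegative radial $P\in L^2(\mathbb D)$ with $\int P\le1$. Their Fourier transforms $\hat P$ take values in $[-1,1]$. On this interval $\phi(x)=-\log(1-x)-x\ge x^2/4$. Define
$$\mathcal F(P)=\frac1{4\pi^2}\int\phi(\hat P(k))\,\mathrm dk-\lambda^*\!\int P\ \ge\ \tfrac14\|P\|_2^2-\lambda^*.$$
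A minimising sequence has a subsequence converging weakly in $\mathcal P$, along which the Fourier transforms converge pointwise. Fatou's lemma shows that the limit $P$ is a minimiser.

Suppose $\sigma=\int P=1$. For $t<1$,
$$\frac{\mathrm d}{\mathrm dt}\mathcal F(tP)=\frac1{4\pi^2}\int\frac{t\hat P^2}{1-t\hat P}\,\mathrm dk-\lambda^*.$$
Now $1-\hat P(k)\le D^2\|k\|^2/2$, and $\|k\|^{-2}$ is not integrable at the origin of the plane. By Fatou's lemma the derivative tends to $+\infty$ as $t\uparrow1$. Since $\mathcal F(tP)\to\mathcal F(P)$ by monotone convergence, this contradicts minimality. Hence $\sigma<1$.

It follows that $G\in L^2$ and $\hat G=\hat P/(1-\hat P)$. The derivative of $\mathcal F$ in a bounded radial direction $\Delta$, supported in $\mathbb D$, is $\int(G-\lambda^*)\Delta$. Minimality gives $G\ge\lambda^*$ almost everywhere on $\mathbb D$, with equality almost everywhere on $\{P>0\}$.

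We have $G=P+P*G$, and $P*G$ is bounded and continuous. So $G$ is essentially bounded, and $G\le\sigma\|G\|_\infty$ where $P=0$. Thus $\|G\|_\infty\le\max(\lambda^*,\sigma\|G\|_\infty)$, which forces $\|G\|_\infty\le\lambda^*$. In particular $G<\lambda^*$ where $P=0$.

Therefore $P>0$ and $G=\lambda^*$ almost everywhere on $\mathbb D$. Change $P$ on a null set so that $P=\lambda^*-P*G$ throughout $\mathbb D$. This version has all the stated properties. ∎

*Proof of Theorem 6.* Before thinning, the vertices have intensity $\sum_nP^{*n}(0)=\lambda^*$. They are almost surely distinct, since (7) is absolutely continuous. Invariance of (7) gives stationarity and isotropy when $\lambda$ is constant.

Let $S$ have diameter at most $D$, and put $f=\mathbb I_S\lambda/\lambda^*$. The probability that no loop has a retained vertex in $S$ is $e^{-\Psi(1)}$, where $\Psi(t)$ is the integral of $1-\prod_i(1-tf(x_i))$ against (7), summed over $n$.

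Define $G_t(x,y)$ by the same sum over paths as $G(x-y)$, with a factor $1-tf(z)$ for each intermediate vertex $z$. Differentiating the product, and using cyclic symmetry and Tonelli's theorem, gives
$$\Psi(1)=\int_0^1\!\!\int f(x)\,G_t(x,x)\,\mathrm dx\,\mathrm dt.$$
Apply the identity $1=\prod_i(1-a_i)+\sum_ja_j\prod_{i<j}(1-a_i)$ to the values of $tf$ at the intermediate vertices. This yields
$$G(x-y)=G_t(x,y)+t\int G_t(x,z)f(z)\,G(z-y)\,\mathrm dz.$$
For $x,y,z\in S$, both values of $G$ equal $\lambda^*$. Thus $G_t(x,\cdot)$ is constant on $S$, and solving for the constant gives $\lambda^*/(1+t\Lambda(S))$. Therefore
$$\Psi(1)=\int_0^1\frac{\Lambda(S)}{1+t\Lambda(S)}\,\mathrm dt=\log(1+\Lambda(S)),$$
which is (1) for the logistic link.

The loops with $n$ vertices that meet $A$ have total intensity at most $|A|P^{*n}(0)\le|A|\lambda^*\sigma^{n-1}$. A loop meeting both $A$ and $A'$ has at least $R/D$ vertices. Such loops therefore have total intensity at most
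$$|A|\lambda^*\sigma^{R/D-1}/(1-\sigma).$$
Replace them by an independent copy when forming the pattern in $A'$. This produces the product law, and changes nothing if both copies are empty. Twice the displayed quantity bounds the total variation distance. ∎
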